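# AMPLIFYING THE FINITE-SAMPLE EFFICIENCY OF ROBUST GAUSSIAN PROCESS PREDICTORS

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian process (GP) regression with an unknown variance scale, Studentization improves the expected log predictive density by an amount of order $n^{-2}$ for a fixed test set. We ask how much protection against outliers a predictor must give up to keep so small a gain. We consider any known kernel and design, scale-equivariant predictors, $n$ above a universal constant, and an adversary who replaces $k\le n/2$ training responses.

Our first result is a black-box procedure that reruns any robust predictor on noise-perturbed copies of the data. The output keeps a fraction $1-O(1/n)$ of the Studentization gain. Its worst-case regret exceeds that of the original predictor by a factor $O(\log^2 n)$, and by only a constant factor if the original clean cost is polynomially smaller than its regret. The squared logarithmic dependence on the target clean cost is optimal.

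Our second result describes the best regret among all predictors with clean cost $e^{-L}$, when $k\log(en/k)$ is small relative to $L$ and $n$. Up to $1+o(1)$ factors, it lies between the maximum and the sum of two terms: the unconstrained minimax regret, and a closed-form function that depends on the kernel only through one partial canonical correlation. We also identify a regime in which every robust fit followed by Studentization is suboptimal by an arbitrarily large factor.

## 1 Introduction

A robust predictor should lose little when the model holds and remain accurate when some responses are wrong. Anonymous (2027) proposed a demanding standard for the first requirement. In a GP with a shared unknown scale, the Student-t predictor beats the plug-in Gaussian predictor by an exact amount $\Delta_{n,p}$, for $n$ training responses and $p$ joint test targets. A robust method should not spend more than this gain.

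That paper shows that density power divergence (DPD) fitting meets the standard when its robustification parameter is sufficiently small. Its risk expansion concerns one method on clean data, and the analysis under outliers is left open. It is therefore unclear whether any predictor can meet the standard while remaining close to optimally robust.

The obvious construction is too expensive. Mixing the Student-t predictor with a robust one at weight $\delta$ costs about $\delta$ on clean data, but can add $\log(1/\delta)$ nats under contamination. For $\delta\approx\Delta_{n,p}$ and fixed $p$, this is about $2\log n$ nats, whereas a good robust predictor may lose only a small fraction of one nat.

We show that the price can be made multiplicative, for every kernel and without knowing how the robust method works. We shrink the responses, add simulated GP noise, and check whether the robust method agrees with the Student-t predictor on the result. Gaussian hypercontractivity raises the probability of a false alarm to a high power. The perturbation does not change which responses are corrupted, so the robustness guarantee still applies to every refit.

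The results below assume a known kernel, scale-equivariant predictors, contamination of at most $k\le n/2$ responses, and $n$ above a universal constant.

- **Theorem 1** converts any predictor with clean cost $\delta_0$ and regret $R$ into one with clean cost $\delta\ge e^{-n/2}$ and regret $O(m^2R)$, where $m=1+\log(4/\delta)/\log(eR/\delta_0)$. If $m^2R$ is at most a small multiple of $\min(n,p)$, the procedure needs only $O(m+\log\log(4/\delta))$ refits and divergence evaluations. Otherwise it also uses an exhaustive scale check.
- **Theorem 2** gives upper and lower bounds on the optimal tradeoff with the same leading term $\Phi_k(L)$, when $k\log(en/k)\ll\min(L,n)$. For $L\le n$, this term has order $\rho_k^2L+\min(n,p)L^2/n^2$, where $\rho_k$ is a partial canonical correlation. The quadratic part comes from the unknown scale and shows that $m^2$ cannot be improved.
- **Corollary 1** applies these results to the Studentization gain. **Proposition 1** shows that, when $\rho_k\to\rho\in(0,1)$ and $1\ll L\ll n$, predictors that report a single Student-t density have regret at least $(1-o(1))\Phi_k(L)/(1-\rho^2)$.

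## 2 Related work

**Robustness and efficiency.** Minimizing worst-case risk subject to good performance at a model goes back to Hodges & Lehmann (1952), and underlies optimal bounded-influence estimation (Hampel et al., 1986). Roy et al. (2026) obtain a frontier within a class of minimum divergence estimators. The closest methods to ours upgrade an initial robust estimator. Gervini & Yohai (2002) obtain full asymptotic efficiency by adaptive trimming. Maronna & Yohai (2015) maximize the likelihood in a Kullback–Leibler (KL) ball around the robust fit and demonstrate finite-sample efficiency by simulation. Comparing an efficient fit with a robust one is the idea of Hausman (1978), and voting over Gaussian perturbations is familiar from randomized smoothing (Cohen et al., 2019). To our knowledge, their combination as an efficiency amplifier is new.

**Constrained risk and predictive densities.** Bickel (1983) found a logarithmic price for doing well at one point in normal mean estimation. Our lower bound follows the change-of-measure approach of Brown & Low (1996). Mukherjee & Johnstone (2015) showed that hedged predictive densities improve on plug-in ones in sparse normal means, and the gap in Proposition 1 is of the same kind. For a specified contamination prior, Li (2026) identifies the optimal tradeoff through posterior mixtures and conditional mutual information. The mixture identity behind that description also starts our two-point argument. Here the contamination is adversarial, the scale is unknown, and the leading term is evaluated for every kernel.

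**Robust GP and Bayesian regression.** Robust GP methods use heavy-tailed likelihoods, generalized posteriors or sparse noise models (Jylänki et al., 2011; Altamirano et al., 2024; Ament et al., 2024). Chen et al. (2026) recover clean-data statistics from corrupted samples in Gaussian mean estimation and Gaussian-design regression, using problem-specific algorithms. Iverson et al. (2026) prove related sensitivity lower bounds. We likewise target the answer that clean data would have given, but our reduction applies to arbitrary base methods, kernels and designs, under joint log loss.

## 3 Preliminaries

Throughout, $C$ and $c$ denote positive universal constants that may change between occurrences, and $n\ge n_0$ for a universal $n_0$.

### 3.1 GP regression and Studentization

The responses $y\in\mathbb R^n$ and targets $y_*\in\mathbb R^p$ are jointly centered Gaussian. Their covariance is a known positive definite matrix divided by an unknown precision $\tau$. At $\tau=1$, let $K_y$, $K_{X*}$ and $V_*$ be the training, cross and conditional test covariances. Multiplying $y_*$ by $V_*^{-1/2}$ changes no log density ratio and gives
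$$y_*\mid y\sim\mathcal N(By,\,I_p/\tau),\qquad B=V_*^{-1/2}K_{X*}^\top K_y^{-1}.$$
Write $|v|^2=v^\top K_y^{-1}v$ and $\bar v=\sqrt n\,v/|v|$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_0$ counts nonzero entries. Set
$$N=n+p,\qquad \nu=n/N,\qquad \kappa=np/N\in[\tfrac12\min(n,p),\,\min(n,p)].$$

Let $\mathrm{St}[\mu,Q]$ be the Student-t density on $\mathbb R^p$ with $n$ degrees of freedom, location $\mu$ and scale matrix $(Q/n)I_p$. It is a constant multiple of $Q^{n/2}(Q+\|v-\mu\|^2)^{-N/2}$. The Studentized predictor is $P_y=\mathrm{St}[By,|y|^2]$. Its gain over the plug-in Gaussian predictor satisfies
$$\Delta_{n,p}\ge p\Delta_{n,1},\qquad \Delta_{n,p}=\frac{p(p+6)}{4n^2}+O(n^{-3})\quad\text{for fixed }p\tag{1}$$
(Anonymous, 2027, Lemma 1 and Appendix C.2).

### 3.2 Clean cost and regret under contamination

A *predictor* $q$ assigns a density $q_y$ to each $y\ne0$ in a Borel manner. We always require scale equivariance: $q_{ty}(tv)=t^{-p}q_y(v)$ for $t>0$. Any method that standardizes its responses and converts predictions back to the original units has this property. Define
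$$r_k(y)=\sup_{\|\tilde y-y\|_0\le k}D_{\rm KL}(P_y\,\|\,q_{\tilde y}),\qquad \mathcal R_k(q)=\mathbb E\,r_k(y).\tag{2}$$
The function $r_k$ is universally measurable and invariant under positive scaling, so we take $\tau=1$.

Given $y/|y|$, the vector $y_*/|y|$ has density $P_{y/|y|}$. Hence the gain of $q$ over plug-in Gaussian prediction on clean data is exactly $\Delta_{n,p}-\mathcal R_0(q)$. We call $\mathcal R_0(q)$ the *clean cost*. The *regret* $\mathcal R_k(q)$ is the loss in expected joint log predictive density against the worst equivariant adversary who sees $y$ and replaces $k$ entries. The frontier and the unconstrained minimax regret are
$$\mathcal F_k(\delta)=\inf\{\mathcal R_k(q):\mathcal R_0(q)\le\delta\},\qquad \mathcal F_k^\star=\inf_q\mathcal R_k(q).$$

### 3.3 Influence and outlyingness

For $1\le k\le n/2$, let $A_k=k\log(en/k)\in[\log(en),n]$ and
$$\lambda_k=\max_{0<\|u\|_0\le k}\frac{\|Bu\|^2}{|u|^2},\qquad \rho_k^2=\frac{\lambda_k}{1+\lambda_k},\qquad T_k(y)=\frac n2\log\frac{|y|^2}{\min_{\|u\|_0\le k}|y+u|^2}.\tag{3}$$
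The number $\rho_k$ is the largest partial canonical correlation between $y_*$ and $k$ training responses, given the others. The statistic $T_k$ is the log likelihood ratio for the presence of $k$ shifted responses.

## 4 Perturbed refitting and hedged prediction

### 4.1 Parameters

The inputs are a base predictor $q$ and numbers $\delta,\delta_0,R$ with
$$\mathcal R_0(q)\le\delta_0\le R,\qquad e^{-n/2}\le\delta\le\min(1,\delta_0).\tag{4}$$
Here $\delta$ is the target clean cost and $R$ is the order of regret that the user will tolerate. For sufficiently large universal constants $C_1,C_2$, set
$$\Lambda=\log\frac4\delta,\qquad m=1+\frac{\Lambda}{\log(eR/\delta_0)},\qquad \ell=C_1+\frac12\log\frac R{\delta_0},$$
$$a=(C_2m)^{-1/2},\qquad J=\lceil a^{-2}+2+\log_2\Lambda\rceil.$$

### 4.2 The amplified predictor

Given a possibly contaminated response vector $v$, proceed as follows.

1. Draw $z_1,\dots,z_{2J}$ independently from $\mathcal N(0,K_y)$ conditioned on the shell $\mathcal S=\{z:\,||z|-\sqrt n|\le2\}$.
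2. Run the base predictor on $a\bar v+z_j$ and $a\bar v-z_j$. Trial $j$ *passes* if $r_0(a\bar v\pm z_j)\le e^\ell\delta_0$ for both signs.
3. *Accept* if at least $J$ trials pass and the *scale check* $T_{\lfloor n/2\rfloor}(v)\le5n$ holds.
4. On acceptance, report $(1-\delta/4)P_v+(\delta/4)q_v$. Otherwise report $(\delta/4)P_v+(1-\delta/4)q_v$.

Let $q^\sharp_v$ be the average output over the draws. Our bounds also hold for a single run, in expectation over draws that the adversary does not see. The procedure does not use $k$. Only the scale check involves a search over subsets.

## 5 Finite-sample predictive performance

### 5.1 Serving two Student-t targets at once

For $P=\mathrm{St}[\mu,Q]$ and $\tilde P=\mathrm{St}[\tilde\mu,\tilde Q]$, define
$$x=\frac{\tilde Q}Q-1,\qquad w=\frac{\|\tilde\mu-\mu\|^2}Q,\qquad \psi=\frac N2\log\{1+\nu(x+w)\}-\frac n2\log(1+x).\tag{5}$$
We write $\psi(y,\tilde y)$ when $P=P_y$ and $\tilde P=P_{\tilde y}$.

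**Lemma 1 (Two-point inequality).** *Always $D_{\rm KL}(P\|\tilde P)\le\psi$. If $\tilde Q\ge Q/2$, then $D_{\rm KL}(P\|\tilde P)\ge(1-C/n)\psi$, and for every density $q$ and every $\ell\ge1$,*
$$D_{\rm KL}(P\|q)+e^\ell D_{\rm KL}(\tilde P\|q)\ge(1-C\ell^{-1/3}-Cn^{-1/2})\min(\psi,\ell).\tag{6}$$

The errors are multiplicative and uniform in $p$. The lemma therefore remains informative for regrets as small as $n^{-2}$.

### 5.2 Efficiency amplification

**Theorem 1 (Black-box amplification).** *Let $n\ge n_0$ and assume (4). For every kernel, design and $p\ge1$, and simultaneously for all $1\le k\le n/2$,*
$$\mathcal R_0(q^\sharp)\le\delta,\qquad \mathcal R_k(q^\sharp)\le Cm^2\{\mathcal R_k(q)+R\}.\tag{7}$$
*If the scale check is omitted, the first bound still holds, and the second holds for every $k$ with $m^2\{\mathcal R_k(q)+R\}\le c\min(n,p)$.*

### 5.3 The frontier

Define
$$\Phi_k(L)=L-\frac n2\log\Big\{1+(1-\rho_k^2)\,\frac{n+p}{n}\,\big(e^{2L/(n+p)}-1\big)\Big\}.\tag{8}$$
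Appendix D.2 shows that, up to universal factors,
$$\Phi_k(L)\asymp\rho_k^2L+\kappa L^2/n^2\qquad(0<L\le n).\tag{9}$$

**Theorem 2 (Optimal tradeoff).** *Let $n\ge n_0$, $1\le k\le n/2$, $L\ge A_k$ and $\varepsilon=\{A_k/\min(L,n)\}^{1/6}$. For every kernel, design and $p\ge1$,*
$$\max\{\mathcal F_k^\star,\ (1-C\varepsilon)\Phi_k(L)\}\le\mathcal F_k(e^{-L})\le\mathcal F_k^\star+(1+C\varepsilon)\Phi_k(L).\tag{10}$$
*If $k\le n/4$, then*
$$\mathcal F_k^\star\le C(\lambda_{2k}A_k+\kappa A_k^2/n^2).\tag{11}$$
*In particular, $\mathcal F_k(e^{-L})/\Phi_k(L)\to1$ along any sequence of problems with $A_k=o(\min(L,n))$ and $\lambda_{2k}=O(\rho_k^2)$.*

Theorem 2 shows that the factor $m^2$ in (7) is necessary. Take $B=0$ and $k=1$. Then (9)–(11) give $\mathcal F_1(e^{-L})\asymp\kappa L^2/n^2$ for $C\log n\le L\le n/2$. For $L_0\le L$ in this range, choose a nearly optimal base predictor with $\delta_0=e^{-L_0}$, and set $R=\mathcal R_1(q)$ and $\delta=e^{-L}$. Then $m\asymp L/L_0$, and every predictor with clean cost at most $\delta$ has regret at least $cm^2R$.

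### 5.4 Retaining the Studentization gain

By (1), a clean cost of at most $n^{-3}$ retains a fraction $1-C/n$ of $\Delta_{n,p}$, for every $p$.

**Corollary 1 (Gain retention under contamination).** *Let $n\ge n_0$ and $1\le k\le n/2$.*

*(a) For every kernel, design and $p$, we have $\mathcal F_k(n^{-3})\le C(\log n)^2\mathcal F_k^\star$.*

*(b) If $\mathcal R_0(q)\le n^{-\gamma}\mathcal R_k(q)$ for some $\gamma\in(0,1]$, then $\mathcal F_k(n^{-3})\le C\gamma^{-2}\mathcal R_k(q)$.*

*(c) Fix $p$ and $\gamma\in(0,2)$, and let $n\to\infty$ with $\rho_k^2\ge n^{\gamma-2}$. Every predictor that is at least as good as the plug-in Gaussian predictor on clean data has regret at least $(\gamma-o(1))\rho_k^2\log n$.*

Our predictors are mixtures. The next result shows what is lost by committing to one robust fit and then Studentizing it.

**Proposition 1 (Cost of a single Studentized fit).** *Consider a sequence of problems with $\lambda_k\to\lambda\in(0,\infty)$, $L\to\infty$ and $L/n\to0$. Suppose every $q_y$ is a Student-t density with $n$ degrees of freedom, with arbitrary location and scale matrix. If $\mathcal R_0(q)\le e^{-L}$, then*
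$$\mathcal R_k(q)\ge(\lambda-o(1))L.$$
*If also $A_k=o(L)$ and $\lambda_{2k}=O(1)$, then $\mathcal F_k(e^{-L})=\big(\tfrac{\lambda}{1+\lambda}+o(1)\big)L$.*

## 6 Discussion

**Prediction dimension $p$.** The slope of $\Phi_k$ starts at $\rho_k^2$ and tends to $p/(n+p)$, by (21). The first value reflects damage to the predictive mean. The second reflects damage to the shared scale and is the same for every kernel.

**Training sample size $n$.** For fixed $p$, the Studentization gain shrinks like $n^{-2}$. Keeping it nevertheless multiplies the minimax regret by at most $C\log^2n$. The factor is constant for a base method whose clean cost is polynomially small and whose regret is of constant order.

**Contamination pattern.** The adversary chooses locations and values after seeing the data. The lower bound uses a shift in the most influential sparse direction. Its size is chosen so that such samples arise too often under the model for an efficient predictor to distrust them.

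## 7 Conclusion

For a GP with known kernel and unknown scale, any equivariant robust predictor can be made to keep almost all of the Studentization gain while its regret grows by at most a squared logarithmic factor. When the efficiency requirement dominates, the optimal regret has the closed form (8) under the conditions of Theorem 2.

The universal constants are large, and we make no empirical claim about the procedure. The analysis does not cover unknown kernel parameters or corrupted inputs. For $L\lesssim k\log(en/k)$, our results compare the frontier with $\mathcal F_k^\star$ but do not evaluate it.

## A Tools for the proofs

In the inner product of $|\cdot|$, the law $\mathcal N(0,K_y)$ is standard Gaussian, so its length and direction are independent. Also $\mathbb E(|y|-\sqrt n)^2\le\mathbb E(|y|^2-n)^2/n=2$, which gives $\Pr(y\in\mathcal S)\ge1/2$.

### A.1 The Gaussian noise operator

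For $0<\varrho<1$, let $U_\varrho f(y)=\mathbb E_zf(\varrho y+\sqrt{1-\varrho^2}\,z)$ with $z\sim\mathcal N(0,K_y)$. This operator multiplies the Hermite component of degree $j$ by $\varrho^j$. Function norms refer to the same Gaussian measure.

**Theorem A.1 (Nelson, 1973).** *$\|U_\varrho f\|_s\le\|f\|_2$ for $1\le s\le1+\varrho^{-2}$.*

**Theorem A.2 (Stein, 1970, Chapter III).** *$\big\|\sup_{0<\varrho<1}|U_\varrho f|\big\|_2\le C\|f\|_2$, with $C$ independent of the dimension.*

### A.2 A Bernoulli inequality

**Theorem A.3 (Kearns & Saul, 1998; Berend & Kontorovich, 2013).** *For $0<\eta<1/2$ and $t\in\mathbb R$,*
$$\log(1-\eta+\eta e^t)\le\eta t+\frac{(1-2\eta)\,t^2}{4\log\{(1-\eta)/\eta\}}.$$

### A.3 The outlier statistic on clean data

**Theorem A.4 (Dasgupta & Gupta, 2003, Lemma 2.2).** *Let $V$ be the squared length of the projection of a uniform unit vector in $\mathbb R^n$ onto a subspace of codimension $k$. For $0<v<1-k/n$,*
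$$\Pr(V\le v)\le\Big(\frac{nv}{n-k}\Big)^{(n-k)/2}\Big(\frac{n(1-v)}k\Big)^{k/2}.$$

The right side is at most $v^{(n-k)/2}e^{A_k/2}$, and this last expression is at least one for $v\ge1-k/n$. A union bound over $\binom nk\le e^{A_k}$ supports gives
$$\Pr\{T_k(y)>t\}\le\exp\{\tfrac32A_k-(1-k/n)t\}\qquad(t\in\mathbb R).\tag{12}$$
In particular, $\Pr\{T_{\lfloor n/2\rfloor}(y)>5n\}\le e^{-n}$.

### A.4 Elementary bounds on $\psi$

Direct calculation gives
$$\psi=\psi_0(x)+\frac N2\log\Big(1+\frac{\nu w}{1+\nu x}\Big),\qquad \psi_0(x)=\frac\kappa2\int_0^x\frac{t\,dt}{(1+t)(1+\nu t)}.\tag{13}$$
For $x>0$, $\psi_0(x)$ increases and $\psi_0(x)/x^2$ decreases. Bounding the integrand yields
$$\begin{aligned}\frac{\kappa x^2}{4(1+x)(1+\nu x)}&\le\psi_0(x)\le\min\Big\{\frac{\kappa x^2}4,\frac{\kappa x^2}{2(1+x)}\Big\}&&(x\ge0),\\ \frac{\kappa x^2}4&\le\psi_0(x)\le\frac{\kappa x^2}{4(1+x)^2}&&(-1<x\le0).\end{aligned}\tag{14}$$

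## B Proof of Lemma 1

### B.1 Proof sketch

We show that the log likelihood ratio has mean close to $\psi$ and small relative fluctuations when $\psi$ is large. The best compromise between $P$ and $\tilde P$ is a mixture, which in effect truncates this ratio at $\ell$.

### B.2 Moments of the log likelihood ratio

Let $Z=\log(P/\tilde P)$ under $P$. A draw from $P$ is $\mu+\sqrt{Q/W}\,G$, with independent $G\sim\mathcal N(0,I_p)$ and $W\sim\chi^2_n$. Rotate $\tilde\mu-\mu$ onto the first axis, and put
$$\beta=\frac W{W+\|G\|^2}\sim\mathrm{Beta}\Big(\frac n2,\frac p2\Big),\qquad \omega=\frac{G_1}{(W+\|G\|^2)^{1/2}}.$$
Define $Y=1+(x+w)\beta$, $\bar Y=\mathbb EY=1+\nu(x+w)$ and $\gamma=2\sqrt{w\beta}\,\omega/Y$. Substitution in the densities gives
$$Z-\psi=\frac N2(\log V_1+\log V_2),\qquad V_1=Y/\bar Y,\qquad V_2=1-\gamma.$$
Both $V_i$ are positive with mean one, because $\gamma$ is symmetric. Jensen's inequality gives $\mathbb EZ\le\psi$.

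Now assume $x\ge-1/2$. Put $I_i=\mathbb E[(V_i-1)^2/V_i]=\mathbb E[1/V_i]-1$. This bounds both $-\mathbb E\log V_i$ and $\mathbb E\log^2V_i$. We have $Y\ge1/2$, and considering the two signs of $x+w$ shows that $\bar Y/Y\le2+\nu/\beta$. The beta moments
$$\mathbb E(\beta-\nu)^2=\frac{2\nu(1-\nu)}{N+2},\qquad \mathbb E\frac{(\beta-\nu)^2}\beta=\frac{2\nu(1-\nu)}{n-2}$$
then give $N^2I_1\le C\kappa(x+w)^2/\bar Y^2$.

Since $\beta\le1-\omega^2$, we have $Y\ge(1+\omega^2)/2+w\beta$. Thus $\gamma^2\le2\omega^2/(1+\omega^2)$, and $1-\gamma^2\ge(1-\omega^2)/2$. The bounds on $Y$ also give $\gamma^2\le8w\omega^2(2\beta+\nu)/\bar Y$. By symmetry,
$$I_2=\mathbb E\frac{\gamma^2}{1-\gamma^2}\le\frac{16w}{\bar Y}\,\mathbb E\frac{\omega^2(2\beta+\nu)}{1-\omega^2}=\frac{16w}{\bar Y}\Big(\frac{2\nu}{N-1}+\frac\nu{N-3}\Big).$$
The last step uses that $\beta/(1-\omega^2)$ is independent of $\omega$ and has mean $n/(N-1)$. Hence
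$$\sigma^2:=N^2(I_1+I_2)\le C\Big\{\frac{\kappa x^2}{(1+\nu x)^2}+\frac{nw^2}{\bar Y^2}+\frac{nw}{\bar Y}\Big\}.$$

We claim that $\sigma^2\le C\psi\min(1/\nu,\,1+\psi/n)$.

- Equation (13) gives $nw/\bar Y\le2\psi$. Also $w/\bar Y\le1/\nu$. These facts control the last two terms.
- If $x\le1$, the first term is at most $C\psi$ by (14).
- If $x>1$, put $\xi=x/(1+\nu x)\le1/\nu$. Then (14) gives $\kappa\xi\le8\psi$, so the first term is at most $8\psi\xi$. If $\nu\ge1/2$, then $\xi\le2$. Otherwise $\kappa\ge n/2$ and $\xi\le16\psi/n$.

This proves the claim. Since $\psi-\mathbb EZ\le\sigma^2/N$ and $\mathbb E(Z-\psi)^2\le\sigma^2$,
$$\mathbb EZ\ge(1-C/n)\psi,\qquad \mathbb E(Z-\psi)^2\le C(\psi+\psi^2/n).\tag{15}$$

### B.3 The best compromise

Let $\eta=1/(1+e^\ell)$ and $P_\eta=\eta P+(1-\eta)\tilde P$. The left side of (6) equals
$$D_{\rm KL}(P\|P_\eta)+e^\ell D_{\rm KL}(\tilde P\|P_\eta)+\eta^{-1}D_{\rm KL}(P_\eta\|q).$$
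It is therefore at least $\mathbb EZ'$, where $Z'=\log(P/P_\eta)=Z-\log(1-\eta+\eta e^Z)$.

If $\psi\le\ell^{2/3}$, Theorem A.3 and (15) give
$$\mathbb EZ'\ge(1-\eta)\mathbb EZ-\frac{\mathbb EZ^2}{4\ell}\ge(1-C\ell^{-1/3}-C/n)\psi.$$

If $\psi>\ell^{2/3}$, note that $Z'\ge\min(Z,\ell)-\log2$. The negative part of $Z'$ has mean at most $\mathbb Ee^{-Z'}=1$. Hence
$$\mathbb EZ'\ge\mathbb E\min(Z_+,\ell)-2\ge\min(\psi,\ell)\Big(1-\frac{\mathbb E|Z-\psi|}\psi\Big)-2.$$
By (15), $\mathbb E|Z-\psi|/\psi\le C(\ell^{-1/3}+n^{-1/2})$. Finally, $2\le2\ell^{-2/3}\min(\psi,\ell)$. This proves (6). □

## C Proof of Theorem 1

### C.1 Proof sketch

On clean data, the probability of a failed trial is controlled by a smoothed indicator, whose high moments are small by hypercontractivity. On contaminated data, Lemma 1 shows that a harmful corruption can pass a trial only where the base predictor has large regret. The adversary can influence the noise level through the norm of the data. A maximal inequality controls all noise levels at once.

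### C.2 Clean cost

Let $\mathcal B=\{v:r_0(v)>e^\ell\delta_0\}$. This set is a cone with Gaussian measure at most $e^{-\ell}$. Put $G(v)=\Pr(v+z\in\mathcal B)$ for unconditioned $z\sim\mathcal N(0,K_y)$, and let $s=a^{-2}\le J$.

Given $y$, a trial fails with probability at most $4G(a\bar y)$, accounting for two signs and the conditioning on $\mathcal S$. A union bound over sets of $J$ trials shows that the vote fails with probability at most
$$\min\{1,(16G(a\bar y))^J\}\le(16G(a\bar y))^s.$$

Cauchy–Schwarz applied to the Gaussian likelihood ratio gives $G(v)\le G(v')^{1/2}e^{|v-v'|^2/2}$. For $y\in\mathcal S$ we have $|y-\bar y|\le2$, so $G(a\bar y)^s\le e^2G(ay)^{s/2}$. The event $y\in\mathcal S$ is independent of $\bar y$, and therefore
$$\mathbb E\,G(a\bar y)^s\le2e^2\,\mathbb E\,G(ay)^{s/2}.$$
Because $\mathcal B$ is a cone, $G(ay)=U_\varrho1_{\mathcal B}(y)$ with $\varrho^{-2}=1+s$. Theorem A.1 gives $\mathbb E\,G(ay)^{s/2}\le e^{-\ell s/4}$.

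Take $C_1\ge8\log16$. Since $m\ell\ge\Lambda/2$, the vote fails with probability at most
$$2e^2e^{-\ell s/8}\le2e^2e^{-C_2\Lambda/16}\le\delta/(4\Lambda)$$
for large $C_2$. The scale check fails with probability at most $e^{-n}\le\delta/(4\Lambda)$, using $\Lambda\le n$ and (4). The clean loss is at most $\delta/2$ on acceptance and at most $\Lambda$ on rejection. By convexity of KL divergence, $\mathcal R_0(q^\sharp)\le\delta$, with or without the scale check.

### C.3 A bound for all noise levels

**Lemma 2.** *Let $f\in L^2$ be invariant under positive scaling. There is a function $M\ge0$ of the direction of $y$, with $\mathbb EM^2\le C\,\mathbb Ef^2$, such that*
$$\mathbb E_zf(t\bar y+z)\le\mathbb Ef+tM(y)\qquad\text{for all }t>0.$$

*Proof.* Write $f=\mathbb Ef+f_1+f_2$, where $f_1$ has Hermite degree one and $f_2$ contains the higher degrees. Let $M_0=\sup_\varrho|U_\varrho f-\mathbb Ef|/\varrho$. For $2^{-j-1}\le\varrho<2^{-j}$, write $U_\varrho f_2=U_{2^j\varrho}U_{2^{-j}}f_2$, with $U_1$ the identity. Since $\|U_{2^{-j}}f_2\|_2\le4^{-j}\|f\|_2$, Theorem A.2 gives
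$$\|M_0\|_2\le\|f_1\|_2+C\sum_{j\ge0}2^{j+1}4^{-j}\|f\|_2\le C\|f\|_2.$$

Set $M(y)=\sup_{t>0}t^{-1}\{\mathbb E_zf(t\bar y+z)-\mathbb Ef\}_+$. By scale invariance, $\mathbb E_zf(t\bar y+z)=U_\varrho f(y)$, where $\varrho/\sqrt{1-\varrho^2}=t\sqrt n/|y|$. On $\mathcal S$ this gives $\varrho\le2t$, so $M\le2M_0$ there. Independence of length and direction yields $\mathbb EM^2\le8\,\mathbb EM_0^2$. □

### C.4 Regret under contamination

Fix $k$ and assume $\bar R=\mathcal R_k(q)+R<\infty$. Apply Lemma 2 to $f=(r_k+R)^{1/2}$, so that $\mathbb EM^2\le C\bar R$.

Fix $y$ and $\tilde y=y+u$ with $\|u\|_0\le k$. Let $\pi$ be the probability of accepting $\tilde y$, and write $\psi=\psi(y,\tilde y)$. Bounding each output below by either of its components shows that the loss, averaged over the draws, is at most
$$r_k(y)+\delta+\pi\min(\psi,\Lambda).$$
The event $T_{\lfloor n/2\rfloor}(y)>5n$ contributes at most $\Lambda e^{-n}\le\delta\le R$ to the expectation of the last term. It suffices to prove, outside this event and uniformly in $u$, that
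$$\pi\min(\psi,\Lambda)\le Cm^2\{\bar R+M(y)^2\}.\tag{16}$$

**Size of the corruption.** Rescale both vectors so that $|\tilde y|^2=n$. Then $y=b\bar y$ with $b\le e^5$. Put
$$D=\|Bu\|^2+\kappa(1-b^2)^2,\qquad d=\min(a^4D,\ell,n).$$
In (5), $1+x=b^{-2}\ge e^{-10}$ and $nw=\|Bu\|^2/b^2$. Equations (13) and (14) give $\psi\le CD/b^2$. Since $\Lambda\le\min(2m\ell,n)$ and $a^{-4}\ge2m$,
$$\min(\psi,\Lambda)\le Cb^{-2}\min(D,\Lambda)\le Cb^{-2}a^{-4}d\le Cm^2d/b^2.\tag{17}$$
We may therefore assume $d>0$.

**The corruption survives perturbation.** For $z\in\mathcal S$, put $y^\pm=ay\pm z$ and $\tilde y^\pm=a\tilde y\pm z$. For each sign, these vectors differ in at most $k$ entries.

Take $C_2\ge400e^{10}$. Then $|ay|$ and $|a\tilde y|$ are at most $|z|/10$. The parameters (5) of the two pairs thus satisfy $|x^\pm|\le1/2$. Also $|y^\pm|^2\le3n$, so $nw^\pm\ge a^2\|Bu\|^2/3$. The cross terms cancel in
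$$\sum_\pm\big(|\tilde y^\pm|^2-|y^\pm|^2\big)=2a^2n(1-b^2).$$
Hence $|x^\pm|\ge a^2|1-b^2|/3$ for at least one sign. For that sign, (13) and (14) give
$$\psi(y^\pm,\tilde y^\pm)\ge c\min(a^4D,n).$$

**Passing forces large base regret.** Suppose the trial passes. Apply (6) to this pair and the density $q_{\tilde y^\pm}$. For large $C_1$ and $n_0$,
$$r_k(y^\pm)+e^{2\ell}\delta_0\ge\tfrac12\min\{\psi(y^\pm,\tilde y^\pm),\ell\}\ge cd.$$
Since $e^{2\ell}\delta_0=e^{2C_1}R$, we obtain $\max_\pm f(y^\pm)\ge c\sqrt d$. Markov's inequality and Lemma 2, with $t=ab\le b$, give
$$\theta:=4\Pr(\text{a trial passes})\le\frac{C(\sqrt{\bar R}+bM)}{\sqrt d},\qquad \pi\le\min(1,\theta^J)\le\theta^2.\tag{18}$$
Together with (17), this yields
$$\pi\min(\psi,\Lambda)\le Cm^2(\bar R/b^2+M^2).\tag{19}$$
If $\tilde y$ passes the scale check, then $|\tilde y|\le e^5|y|$, so $b\ge e^{-5}$ and (16) follows. If it fails the check, then $\pi=0$.

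### C.5 Omitting the scale check

Equation (19) still proves (16) when $b\ge1/2$ or $b^2M^2\ge\bar R$. In the remaining case, $D\ge\kappa/2$ and $\theta^2\le C\bar R/d$.

If $d=\min(\ell,n)$, then $\Lambda\le2md$, so $\pi\Lambda\le Cm\bar R$. Otherwise $d=a^4D\ge a^4\kappa/2$, and
$$\theta^2\le Cm^2\bar R/\kappa\le1/4$$
by the assumption $m^2\bar R\le c\min(n,p)$. Since $J\ge2+\log_2\Lambda$ and $\kappa\ge1/2$,
$$\pi\Lambda\le\theta^22^{-(J-2)}\Lambda\le\theta^2\le Cm^2\bar R.$$
This proves (16) in all cases. □

## D Proof of Theorem 2

### D.1 Proof sketch

A sparse shift of relative energy $x$ damages the Studentized prediction by an amount $g(x)$ in the worst direction. It arises under the model with probability roughly $e^{-H(x)}$. At such a sample, a predictor with clean cost $e^{-L}$ can afford weight about $e^{H(x)-L}$ on a robust alternative. Its loss is then about $\min\{g(x),L-H(x)\}$, whose maximum over $x$ is $\Phi_k(L)$.

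### D.2 Properties of $\Phi$

We drop the subscript $k$ from $A,\lambda,\rho,\Phi$. For $x\ge0$, define
$$H(x)=\frac n2\log(1+x),\qquad g(x)=\psi_0(x)+\frac N2\log\Big(1+\frac{\nu\lambda x}{1+\nu x}\Big).$$
Both functions increase. Since $H(t^2)/t^2$ decreases, $t\mapsto\sqrt{H(t^2)}$ is subadditive. The equation $g(x)+H(x)=L$ has the solution $x_L=(1-\rho^2)\nu^{-1}(e^{2L/N}-1)$. Therefore
$$\Phi(L)=g(x_L)=\max_{x\ge0}\min\{g(x),L-H(x)\},\tag{20}$$
and differentiation gives
$$\Phi'(L)=\frac{\rho^2+(1-\nu)x_L}{1+x_L}.\tag{21}$$
For $L\le n$, we have $x_L\asymp(1-\rho^2)L/n$. Since $1-\nu=\kappa/n$, integration gives (9).

We also need
$$\Phi(tL)\le t^2\Phi(L)\quad(t\ge1),\qquad \Phi(L)\ge cL/n^2\quad(L\ge1).\tag{22}$$
For the first bound, it suffices that $\Phi'(L)/L$ decreases. If $\rho^2\ge1-\nu$, then $\Phi'$ is nonincreasing. Otherwise $(1-\rho^2)/\nu>1$, which makes $1/(1+x_L)$ convex in $L$. Then $\Phi'$ is concave and nonnegative, which again suffices. For the second bound, (8) increases with $\rho$. At $\rho=0$, we have $x_L\ge2L/n$, so $\Phi'(L)\ge(n+1)^{-2}$ for $L\ge1/2$.

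### D.3 The effect of a sparse change

Suppose $\tilde y-y$ is supported on a set $S$ of at most $k$ entries. Let $y_0$ be the common projection of $y$ and $\tilde y$ onto the $|\cdot|$-orthogonal complement of the vectors supported on $S$. Almost surely, $y_0\ne0$ for every such $S$. Put
$$\alpha=\frac{|y-y_0|^2}{|y_0|^2},\qquad\tilde\alpha=\frac{|\tilde y-y_0|^2}{|y_0|^2},\qquad\hat x=(\sqrt\alpha+\sqrt{\tilde\alpha})^2.$$
Then $H(\alpha)\le T_k(y)$ and $H(\tilde\alpha)\le T_k(\tilde y)$. The parameters (5) satisfy
$$x=\frac{\tilde\alpha-\alpha}{1+\alpha},\qquad\frac{\nu w}{1+\nu x}=\frac{\nu\|B(\tilde y-y)\|^2/|y_0|^2}{1+(1-\nu)\alpha+\nu\tilde\alpha}.\tag{23}$$
We claim that
$$\psi(y,\tilde y)\le(1+\sqrt\alpha)^4g(\hat x).\tag{24}$$

The last numerator in (23) is at most $\nu\lambda\hat x$, and $1+\nu\hat x\le(1+\sqrt\alpha)^2(1+\nu\tilde\alpha)$. So the logarithmic term of (13) is at most $(1+\sqrt\alpha)^2$ times that of $g(\hat x)$. If $x\ge0$, then $\psi_0(x)\le\psi_0(\hat x)$. If $x<0$, then (14) gives
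$$\psi_0(x)\le\kappa\alpha^2/4\le(1+\alpha)^2\psi_0(\alpha)\le(1+\alpha)^2\psi_0(\hat x).$$
This proves (24).

### D.4 Upper bound

Let $q$ be any predictor with finite regret. Put $\vartheta=1-k/n$ and $L'=(L+3A)/\vartheta$. In the spirit of Bayesian outlier mixtures (Box & Tiao, 1968), define
$$q^\flat_v=\frac{P_v+O_vq_v}{1+O_v},\qquad O_v=e^{T_k(v)-L'},$$
with $q^\flat_v=q_v$ when $O_v=\infty$. By (12),
$$\mathcal R_0(q^\flat)\le\mathbb E\log(1+O_y)=\int_{\mathbb R}\frac{\Pr\{T_k(y)>L'+t\}}{1+e^{-t}}\,dt\le e^{3A/2-\vartheta L'}\Big(\frac1\vartheta+\frac nk\Big)\le e^{-L}.$$

Convexity of log-sum-exp gives $D_{\rm KL}(P\|\sum_i\pi_iq_i)\le-\log\sum_i\pi_ie^{-D_{\rm KL}(P\|q_i)}$. With Lemma 1, this implies
$$D_{\rm KL}(P_y\|q^\flat_{\tilde y})\le r_k(y)+\log\frac{1+O_{\tilde y}}{e^{-\psi(y,\tilde y)}+O_{\tilde y}}\le r_k(y)+E,$$
where
$$E=\min\{\psi(y,\tilde y),\ \log(1+e^{L'-H(\tilde\alpha)})\}.$$
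Always $E\le L'+1\le CL$. By (12), the event $T_k(y)>10A$ has probability at most $n^{-3}$.

Outside this event, $H(\alpha)\le10A$ and $\alpha\le CA/n$. Put $L_1=L'+3A$ and $L_2=(\sqrt{L_1}+\sqrt{10A})^2\le(1+C\varepsilon)L$.

If $H(\tilde\alpha)\ge L_1$, then $E\le e^{-3A}\le n^{-3}$. Otherwise, subadditivity gives $H(\hat x)\le H(\tilde\alpha)+L_2-L_1$, and
$$\log(1+e^{L'-H(\tilde\alpha)})\le L_1-H(\tilde\alpha)+e^{-3A}\le L_2-H(\hat x)+n^{-3}.$$
Equations (24) and (20) then give $E\le(1+\sqrt\alpha)^4\Phi(L_2)+n^{-3}$.

Taking the supremum over $\tilde y$ and then the expectation, and using (22),
$$\mathcal R_k(q^\flat)\le\mathcal R_k(q)+(1+C\varepsilon)\Phi(L).$$
The infimum over $q$ gives the upper bound in (10).

### D.5 Lower bound

We first prove that, for every predictor and every $L\ge1$,
$$\mathcal R_k(q)+Ce^{L+3\sqrt L}\,\mathcal R_0(q)\ge(1-CL^{-1/6}-Cn^{-1/2})\,\Phi(L).\tag{25}$$

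**The adversary.** Let $u_0$ attain $\lambda$ in (3), with $|u_0|=1$. Write $y=y_\perp+\zeta|y_\perp|u_0$, with $y_\perp$ orthogonal to $u_0$. The variable $\zeta$ is independent of the direction of $y_\perp$, and $\sqrt{n-1}\,\zeta$ is Student-t with $n-1$ degrees of freedom. So $\mathbb E\zeta^2=1/(n-3)$, and the density of $\zeta$ at $t$ is at least $c\sqrt n\,e^{-H(t^2)}$.

Fix $x_0>0$. With an independent $\xi$ uniform on $[0,1]$, set
$$\tilde\zeta=-\operatorname{sign}(\zeta)\,(\sqrt{x_0}+\xi/\sqrt n),\qquad\tilde y=y_\perp+\tilde\zeta|y_\perp|u_0.$$
This changes at most $k$ responses. The variable $\tilde\zeta$ is also independent of the direction of $y_\perp$, and has density $\sqrt n/2$ on its support. There, subadditivity gives $H(\tilde\zeta^2)\le H(x_0)+\sqrt{2H(x_0)}+1/2$. Since $r_0$ depends only on direction, a change of measure yields
$$\mathbb E\,r_0(\tilde y)\le Ce^{H(x_0)+\sqrt{2H(x_0)}}\,\mathcal R_0(q).\tag{26}$$

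**The damage.** Take $x_0=x_L$. Equation (23) holds with $y_0=y_\perp$, $\alpha=\zeta^2$ and $\tilde\alpha=\tilde\zeta^2\ge x_0$. The opposite signs of $\zeta$ and $\tilde\zeta$ make its last numerator at least $\nu\lambda\tilde\alpha$. The logarithmic term of (13) is therefore at least $\{g(x_0)-\psi_0(x_0)\}/(1+\alpha)$.

Also $x\ge tx_0$ with $t=(1-\alpha/x_0)/(1+\alpha)$. The monotonicity properties of $\psi_0$ give
$$\psi_0(x)\ge t_+^2\,\psi_0(x_0)\ge(1-2\alpha-2\alpha/x_0)\,\psi_0(x_0).$$

Next, $\psi_0(x_0)/x_0\le n\Phi(L)/L$. If $nx_0\ge L$, this follows from $\psi_0(x_0)\le\Phi(L)$. If $nx_0<L$, it follows from $\psi_0(x_0)\le nx_0/2$ and $\Phi(L)=L-H(x_0)\ge L/2$. Combining these bounds,
$$\psi(y,\tilde y)\ge(1-2\alpha-2n\alpha/L)\,\Phi(L).$$

**Conclusion.** Let $\ell=\Phi(L)+\sqrt L$. If $\alpha\le1$, then $x\ge-1/2$, and (6) gives
$$r_k(y)+e^\ell r_0(\tilde y)\ge(1-CL^{-1/6}-Cn^{-1/2})_+\,(1-2\alpha-2n\alpha/L)\,\Phi(L).$$
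For $\alpha>1$, the right side is nonpositive, so the inequality still holds. Take expectations and use (26), $\mathbb E\alpha=1/(n-3)$ and $\Phi(L)+H(x_0)=L$. This proves (25).

For the lower bound in (10), we may assume $\varepsilon$ is small. Suppose $\mathcal R_0(q)\le e^{-L}$, and apply (25) at
$$L_-=L-3\sqrt L-3\log n\ge(1-C\varepsilon)L.$$
The term involving $\mathcal R_0(q)$ is at most $Cn^{-3}$. By (22), $\mathcal R_k(q)\ge(1-C\varepsilon)\Phi(L)$. The inequality $\mathcal F_k(e^{-L})\ge\mathcal F_k^\star$ holds by definition.

### D.6 The unconstrained regret

We use least trimmed squares (Rousseeuw, 1984) and the standard resilience argument (Steinhardt et al., 2018). Let $\hat y$ minimize $|v|$ subject to $\|v-\tilde y\|_0\le k$, breaking ties by a fixed order of supports. Predict with $P_{\hat y}$, or with $P_{\tilde y}$ if $\hat y=0$.

Then $|\hat y|\le|y|$ and $\|\hat y-y\|_0\le2k$, so $\hat y\ne0$ for almost every $y$. Apply (24) with $2k$ in place of $k$. Both relative energies are at most $X=e^{2T_{2k}(y)/n}-1$. Using $g(x)\le n\lambda_{2k}x/2+\kappa x^2/4$,
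$$D_{\rm KL}(P_y\|P_{\hat y})\le C(1+X)^2(n\lambda_{2k}X+\kappa X^2).$$
By (12), $T_{2k}(y)$ is stochastically at most $6A+2\xi'$, where $\xi'$ is standard exponential. Since $A\le n$, this gives $\mathbb E[(1+X)^2X^j]\le C(A/n)^j$ for $j=1,2$, which proves (11).

Under the final hypotheses of the theorem, (9) and (11) give $\mathcal F_k^\star=o(\Phi(\min(L,n)))$. Since $\Phi$ increases, (10) gives the stated limit. □

## E Proofs of Corollary 1 and Proposition 1

### E.1 Proof of Corollary 1

Let $q$ have finite regret. If $\mathcal R_0(q)\le n^{-3}$, keep $q$. Otherwise apply Theorem 1 with $\delta=n^{-3}$, $\delta_0=\mathcal R_0(q)$ and $R=\mathcal R_k(q)$. Always $m\le C\log n$, and the infimum over $q$ proves (a). Under the hypothesis of (b), $m\le C/\gamma$, which proves (b).

For (c), equation (1) gives $\mathcal R_0(q)\le\Delta_{n,p}=O(n^{-2})$. Apply (25) with $L=\gamma\log n-3\sqrt{\gamma\log n}$. The term involving $\mathcal R_0(q)$ is $O(n^{\gamma-2})=O(\rho_k^2)$. By (21), $\Phi_k(L)\ge(1-o(1))\rho_k^2L$. □

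### E.2 Proof of Proposition 1

Use the adversary of Appendix D.5 with $H(x_0)=L-3\sqrt L$. By (26), $\mathbb E\,r_0(\tilde y)\to0$. Since $\tilde\zeta^2\sim2L/n$ and $\zeta=O_P(n^{-1/2})$,
$$\frac{|\tilde y|}{|y|}=1+o_P(1),\qquad\frac{n\|B(\tilde y-y)\|^2}{|y|^2}=(2\lambda+o_P(1))L.$$

Project all predictive densities onto the direction of $Bu_0$. The projections of $P_{\tilde y}$ and $q_{\tilde y}$ are univariate Student-t laws with $n$ degrees of freedom. By Pinsker's inequality, their total variation distance tends to zero in probability. These laws approach the corresponding normal laws in total variation as $n\to\infty$. Hence their scale ratio tends to one, and their locations differ by $o_P(1)$ scale units.

The projections of $P_y$ and $q_{\tilde y}$ therefore have parameters $x=o_P(1)$ and $nw=(2\lambda+o_P(1))L$ in (5). Data processing, Lemma 1 with $p=1$, and (13) give
$$r_k(y)\ge D_{\rm KL}(P_y\|q_{\tilde y})\ge(\lambda-o_P(1))L.$$
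Since $r_k\ge0$, taking expectations proves the first claim.

For the second, $x_L\to0$, so (21) gives $\Phi_k(L)\sim\lambda L/(1+\lambda)$. The last assertion of Theorem 2 completes the proof. □
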